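# Certifiable Backpropagation with Redundant Constraints: A Short Proof of the QCQP Jacobian Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semidefinite relaxations of polynomial optimization problems often become tight only after redundant constraints are added. These constraints make the optimality system singular and so obstruct implicit differentiation. Holmes, Dümbgen, and Barfoot showed that a certified solution nevertheless has a unique Jacobian, given by a pseudoinverse formula. Their proof combines a lemma for eliminating constraints, an implicit selection theorem, and two kernel computations. We prove the same theorem with one kernel computation and one application of the ordinary inverse function theorem. The idea is to solve the stationarity equation directly on the feasible set, where every constraint already holds and none has to be eliminated.

## I. Introduction

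An optimization problem can serve as a layer in a learning pipeline if its solution can be differentiated with respect to its data. For a non-convex problem, one also wants to know that the solution being differentiated is a global minimizer. The SDPRLayers framework of Holmes, Dümbgen, and Barfoot [1] meets both needs for quadratically constrained quadratic programs (QCQPs) with tight semidefinite relaxations.

The obstacle is that tightness often requires *redundant constraints*. The constraint gradients are then dependent, the multipliers are not unique, and the Karush-Kuhn-Tucker (KKT) matrix is singular. The main theorem of [1], Theorem 4 there, says that the primal Jacobian still exists and can be computed from the solver's own multipliers.

The proof in [1] treats the constraints as equations to be solved. It must therefore show that an independent subset of them locally implies the rest, and then solve an underdetermined nonlinear system. However, the hypotheses already say that the feasible pairs of points and parameters form a manifold. We use that manifold as the *domain* of the problem. Feasibility removes $r$ dimensions, where $r$ is the rank of the constraint gradients, and letting the multipliers move in $r$ directions restores them. The remaining system is square and non-singular.

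### A. Contributions

Our contribution is a short, self-contained proof of the full theorem, including parameter-dependent constraints. The table compares it with the original.

| Step | Proof in [1] | This paper |
|---|---|---|
| Redundant constraints stay satisfied | Elimination lemma [2, Lemma A.8] | Nothing to prove |
| A differentiable solution exists | Implicit selection theorem [3, Exercise 1F.9] | Inverse function theorem |
| Full row rank and uniqueness | Two kernel computations | One kernel computation |

The proof also shows that the backward pass need not identify the redundant constraints.

### B. Outline

Section II discusses earlier work and Section III fixes notation. Section IV-A contains the theorem and its entire proof. Section IV-B, Section V, and the Appendix give supplements on which that proof does not depend. Section VI concludes.

## II. Related Work

### A. Certifiable and Differentiable Optimization

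The theorem proved here is due to Holmes et al. [1]. Their argument adapts the analysis of Cifuentes, Agarwal, Parrilo, and Thomas [2], who studied when a relaxation stays tight under perturbation. These are the two works closest to ours. Lee et al. [4] recently applied the theorem to point-cloud learning, again by reducing the constraint Jacobian to independent rows.

### B. Implicit Differentiation

Classical sensitivity theory [5] assumes independent constraint gradients; Pacaud [6] surveys its extensions. One could apply the classical theory after deleting the redundant constraints, as discussed in [1]. That route still needs the elimination lemma, and it needs a further argument to recover the pseudoinverse formula.

Our ingredients are standard, and only their use for this theorem is claimed as new. The kernel computation is the usual one for KKT matrices [5] and appears in the uniqueness step of [1]. Its conclusion is known as *noncriticality* of the multiplier [7]. Restricting the unknowns to a complement of the kernel is the usual device behind selection theorems [3]. Enlarging a manifold by complementary directions and then inverting a map is the idea of the tubular neighbourhood theorem [8, Chapter 6]. Lewis [9] developed sensitivity analysis along manifolds in a much broader setting.

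## III. Background

### A. Notation

We write $\ker$ and $\operatorname{im}$ for kernel and image, $\dagger$ for the Moore-Penrose pseudoinverse, and $\nabla$ for a Jacobian. Positive semidefiniteness is written $H\succeq0$, and $C^1$ means continuously differentiable.

### B. Parameterized QCQPs

For $\theta\in\mathbb R^d$ and symmetric $n\times n$ matrices $Q_\theta$, $A_0$, and $A_{\theta i}$, consider

$$
\min_{x\in\mathbb R^n}\; x^\top Q_\theta x\quad\text{s.t.}\quad g(x,\theta)=0. \tag{P}
$$

Here $g=(g_0,\dots,g_m)$, with $g_0=x^\top A_0x-1$ and $g_i=x^\top A_{\theta i}x$ for $i\ge1$. Let $\Omega_\theta$ be the feasible set, and let

$$
\mathcal W=\{(x,\theta): g(x,\theta)=0\}.
$$

Put $A_{\theta0}=A_0$. The *certificate matrix* and the set of KKT points are

$$
H(\lambda,\theta)=Q_\theta+\sum_{i=0}^m\lambda_iA_{\theta i},\qquad
\mathcal S(\theta)=\{(x,\lambda): 2H(\lambda,\theta)x=0,\ g(x,\theta)=0\}.
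$$

Fix $(\bar x,\bar\lambda)\in\mathcal S(\bar\theta)$, and set

$$
\bar H=H(\bar\lambda,\bar\theta),\qquad G=\tfrac12\nabla_xg(\bar x,\bar\theta),\qquad r=\operatorname{rank}G.
$$

The rows of $G$ are $(A_{\bar\theta i}\bar x)^\top$. Let $G_r$ consist of any $r$ independent rows, so that $\ker G_r=\ker G$. At $(\bar x,\bar\lambda,\bar\theta)$, the $n$ stationarity equations and these $r$ constraints have Jacobian

$$
M_r=2\begin{bmatrix}\bar H&G^\top\\ G_r&0\end{bmatrix}\in\mathbb R^{(n+r)\times(n+m+1)}
$$

with respect to $(x,\lambda)$. Let $N_r$ be their Jacobian with respect to $\theta$, and let $P=[\,I\ \ 0\,]$ extract $x$ from $(x,\lambda)$. In [1], $N_r$ is written $N$ and $P$ is printed transposed; the matrix sizes force the reading used here.

The *second-order sufficiency condition* (SOSC) says that $v^\top\bar Hv>0$ for all non-zero $v\in\ker G$.

### C. The Inverse Function Theorem

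Manifolds are embedded in Euclidean space and need only be $C^1$. We use the following textbook fact, which is the ordinary inverse function theorem [3, Theorem 1A.1] read in a chart.

*Let $\Phi$ be a $C^1$ map from a $p$-dimensional manifold to $\mathbb R^p$. If its derivative is injective on the tangent space at a point $a$, then $\Phi$ maps a neighbourhood of $a$ bijectively onto a neighbourhood of $\Phi(a)$, with $C^1$ inverse.*

## IV. Differentiation of Certified Solutions

### A. Differentiation on the Feasible Manifold

We first define the terms that appear in the theorem.

**Definition 1 (Local Selection).** A *local selection* is a function $w$, defined near $\bar\theta$, with $w(\theta)\in\mathcal S(\theta)$ and $w(\bar\theta)=(\bar x,\bar\lambda)$. Its *primal part* is $Pw$.

**Definition 2 (Abadie Constraint Qualification).** The *ACQ* holds at $\bar x$ if, near $\bar x$, the set $\Omega_{\bar\theta}$ is a manifold of dimension $n-r$.

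**Definition 3 (Smooth Feasible Set).** The map $\theta\mapsto\Omega_\theta$ is *smooth* near $(\bar x,\bar\theta)$ if, near that point, $\mathcal W$ is a manifold of dimension $d+\dim_{\bar x}\Omega_{\bar\theta}$.

**Theorem 4 (QCQP Jacobian [1]).** *Let $(\bar x,\bar\lambda)\in\mathcal S(\bar\theta)$, and suppose that:*

1. *the matrices $Q_\theta$ and $A_{\theta i}$ are $C^1$ in $\theta$;*
2. *the ACQ and the SOSC hold at $\bar x$;*
3. *the map $\theta\mapsto\Omega_\theta$ is smooth near $(\bar x,\bar\theta)$;*
4. *$\bar H\succeq0$.*

*Then $\bar x$ is a global minimizer of (P) at $\bar\theta$, the matrix $M_r$ has full row rank, and a $C^1$ local selection exists. The primal part of every local selection differentiable at $\bar\theta$ has the same Jacobian there, namely*

$$
J=-PM_r^\dagger N_r,\qquad M_r^\dagger=M_r^\top(M_rM_r^\top)^{-1}. \tag{1}
$$

*Proof.* **Optimality.** Every $x\in\Omega_{\bar\theta}$ satisfies $x^\top Q_{\bar\theta}x=x^\top\bar Hx-\bar\lambda_0\ge-\bar\lambda_0$. Equality holds at $\bar x$, since $\bar H\bar x=0$.

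**Kernel.** We claim that

$$
\bar Hv+G^\top u=0,\ \ Gv=0\quad\Longleftrightarrow\quad v=0,\ \ G^\top u=0. \tag{2}
$$

The left side gives $v^\top\bar Hv=-(Gv)^\top u=0$, so $v=0$ by the SOSC, and then $G^\top u=0$. The converse is clear. Thus $\ker M_r=\{0\}\times\ker G^\top$. This space has dimension $m+1-r$, so $M_r$ has full row rank $n+r$.

**Existence.** By assumptions 2 and 3, the set

$$
\mathcal Z=\{(x,\lambda,\theta): (x,\theta)\in\mathcal W,\ \lambda\in\bar\lambda+\operatorname{im}G\}
$$

is, near $(\bar x,\bar\lambda,\bar\theta)$, a product manifold of dimension $(d+n-r)+r=n+d$. Consider the $C^1$ map

$$
\Phi:\mathcal Z\to\mathbb R^{n+d},\qquad \Phi(x,\lambda,\theta)=\big(H(\lambda,\theta)x,\ \theta\big).
$$

Let $(v,u,\delta)$ be a tangent vector at $(\bar x,\bar\lambda,\bar\theta)$ that the derivative of $\Phi$ sends to zero. Then $\delta=0$ and $\bar Hv+G^\top u=0$. Tangency gives $u\in\operatorname{im}G$, and also $Gv=0$ because $g$ vanishes on $\mathcal Z$. By (2), $v=0$ and $u\in\operatorname{im}G\cap\ker G^\top=\{0\}$.

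Hence $\Phi$ has a $C^1$ local inverse near $(0,\bar\theta)$. Define $w$ by

$$
(w(\theta),\theta)=\Phi^{-1}(0,\theta). \tag{3}
$$

This point is stationary by the definition of $\Phi$, and it satisfies all the constraints because it lies in $\mathcal Z$. So $w$ is a $C^1$ local selection.

**Formula.** Let $\tilde w$ be any local selection differentiable at $\bar\theta$. Differentiating the KKT equations gives $M_r\nabla\tilde w(\bar\theta)=-N_r$. Since $M_rM_r^\dagger=I$, the columns of $\nabla\tilde w(\bar\theta)+M_r^\dagger N_r$ lie in $\ker M_r$. By (2), $P$ vanishes on this kernel, so $P\nabla\tilde w(\bar\theta)=-PM_r^\dagger N_r$. ∎

**Remark 1 (Dimension of $\mathcal W$).** For assumption 3, Holmes et al. refer to [2] and summarize the condition as saying that $\mathcal W$ is locally a manifold. The dimension in Definition 3 cannot be left unspecified. For example, the single additional constraint $\theta\,x^\top A_0x=0$ gives a manifold $\mathcal W$ but no feasible point for $\theta\ne0$.

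Specifying the dimension loses no generality, because the conclusion forces it. Suppose that $\mathcal W$ is a manifold, the ACQ holds, and the primal part of some local selection has a Jacobian $J$. The tangent space of $\mathcal W$ contains $(J\delta,\delta)$ for every $\delta$, and $(v,0)$ for every $v$ tangent to $\Omega_{\bar\theta}$. Its dimension is therefore at least $d+n-r$. It also lies in $\ker\nabla g(\bar x,\bar\theta)$, whose dimension is at most $d+n-r$.

**Remark 2 (Uniqueness).** As in the proof in [1], uniqueness of the Jacobian refers to differentiable selections. The Appendix shows that the same map $\Phi$ gives more: near $(\bar x,\bar\theta)$, the only stationary point, and the only possible local minimizer, is $Pw(\theta)$.

### B. Corank of the Certificate Matrix

Theorem 4 certifies global optimality at $\bar\theta$. If $\bar H$ has corank one, the certificate persists along the selection $w(\theta)=(x(\theta),\lambda(\theta))$ in (3), by the following argument from [2].

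For $\theta$ near $\bar\theta$, the matrix $H(\lambda(\theta),\theta)$ has $n-1$ positive eigenvalues by continuity, and it annihilates $x(\theta)\neq0$. It is therefore positive semidefinite, with kernel spanned by $x(\theta)$. The optimality step above and the constraint $g_0=0$ then show that the global minimizers are exactly $\pm x(\theta)$.

Without the corank condition, persistence can fail. Minimize $\theta x_1x_2$ subject to $x_1^2=1$ and $x_2^2-x_1^2=0$. All four assumptions hold at $\bar\theta=0$, $\bar x=(1,1)$, $\bar\lambda=0$, since $G$ is invertible and $\bar H=0$. Here $x(\theta)=(1,1)$, but $(1,-1)$ has lower cost for every $\theta>0$.

## V. Implementation

The backward pass in [1] uses a list of redundant constraints supplied by the user. In exact arithmetic this list is unnecessary. Let

$$
M=2\begin{bmatrix}\bar H&G^\top\\ G&0\end{bmatrix}
$$

and $N$ be the Jacobians of the *full* KKT system with respect to $(x,\lambda)$ and $\theta$.

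**Corollary 5.** *Under the assumptions of Theorem 4, the system $My=P^\top c$ is solvable for every $c\in\mathbb R^n$, and every solution satisfies $J^\top c=-N^\top y$.*

*Proof.* The matrix $M$ is symmetric, and $\ker M\subseteq\ker P$ by (2). Hence $\operatorname{im}P^\top\subseteq\operatorname{im}M$. The selection (3) satisfies $M\nabla w(\bar\theta)=-N$, so

$$
-N^\top y=\nabla w(\bar\theta)^\top My=\nabla w(\bar\theta)^\top P^\top c=J^\top c.\qquad∎
$$

When $c$ is the gradient of a loss with respect to $x$, the vector $J^\top c$ is the backpropagated gradient. This explains the observation in [1] that a least-squares solver returns useful gradients even when dependent rows are retained.

## VI. Conclusion and Future Work

The QCQP Jacobian theorem follows from the equivalence (2) and the local invertibility of $\Phi$. Redundant constraints need no separate treatment, because they hold identically on the domain of $\Phi$. Like the original, the argument is local and concerns tight relaxations. A natural next step is to bound the neighbourhood on which $\Phi$ is invertible, which would indicate how large a training step can be while remaining on the same solution branch.

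## Appendix

### A. Local Uniqueness of the Primal Solution

**Proposition 6.** *Under the assumptions of Theorem 4, let $(x,\theta)\in\mathcal W$ be sufficiently close to $(\bar x,\bar\theta)$. Suppose that $(x,\lambda)\in\mathcal S(\theta)$ for some $\lambda$, or that $x$ is a local minimizer of (P) at $\theta$. Then $x=Pw(\theta)$, with $w$ as in (3).*

*Proof.* Write $\hat G=\frac12\nabla_xg(x,\theta)$, and let the columns of $B$ be a basis of $\operatorname{im}G$. The Jacobian $\nabla g(x,\theta)$ vanishes on the tangent space of $\mathcal W$, which has codimension $r$, so $\operatorname{rank}\hat G\le r$. The $r$ columns of $\hat G^\top B$ are independent at $(\bar x,\bar\theta)$, and hence nearby. Thus $\operatorname{rank}\hat G=r$ and $\operatorname{im}(\hat G^\top B)=\operatorname{im}\hat G^\top$.

Stationarity reads $H(\bar\lambda,\theta)x+\hat G^\top(\lambda-\bar\lambda)=0$. If some $\lambda$ solves this equation, then so does

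$$
\lambda'=\bar\lambda-B(\hat G^\top B)^\dagger H(\bar\lambda,\theta)x\ \in\ \bar\lambda+\operatorname{im}G.
$$

As $(x,\theta)\to(\bar x,\bar\theta)$, we have $\lambda'\to\bar\lambda$. So $(x,\lambda',\theta)$ lies in the part of $\mathcal Z$ where $\Phi$ is injective, and it maps to $(0,\theta)$. Therefore $(x,\lambda')=w(\theta)$.

It remains to show that a local minimizer $x$ has a multiplier. Project the tangent space of $\mathcal W$ at $(x,\theta)$ to the parameter space $\mathbb R^d$. The kernel of this projection has dimension at least $n-r$ and lies in $\ker\hat G\times\{0\}$, so it equals that space and the projection is onto. By the submersion theorem, $\Omega_\theta$ is a manifold near $x$ with tangent space $\ker\hat G$. Minimality then gives $Q_\theta x\in(\ker\hat G)^\perp=\operatorname{im}\hat G^\top$, so a multiplier exists. ∎

In particular, any family of global minimizers that is defined near $\bar\theta$, passes through $\bar x$, and is continuous at $\bar\theta$ is $C^1$ near $\bar\theta$, with Jacobian (1) at $\bar\theta$.
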